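\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\A}{\mathbb A}
\newcommand{\PP}{\mathbb P}
\newcommand{\mg}{\mathfrak g}
\newcommand{\T}{\mathcal T}
\newcommand{\Orb}{\mathcal O^{+}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lema}[teo]{Lemma}
\newtheorem{defin}[teo]{Definition}
\newenvironment{profe}{\par\noindent{\bf Proof:}}{\hfill$\square$\par\vspace{3mm}}

\begin{document}

\title{On thin invariant control sets whose convex hull is the whole projective space}
\author{Claude}
\date{Autonomous unpublished manuscript}
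\maketitle

\noindent\textbf{Abstract:} Rodrigues, San Martin and Santana suggested that the invariant control set of a family of geodesic vector fields is the convex hull of its attractors. We test this on gradient fields of height functions on complex projective space $\PP^n(\C)$, $n\geq2$, each of which attracts the complement of a hyperplane. For every $\ep>0$ we find $n+1$ such fields, satisfying the Lie algebra rank condition, whose invariant control set lies within $\ep$ of one geodesic segment, while the convex hull of their attractors is all of $\PP^n(\C)$. The number of fields and the length of the segment are the least possible. With more fields, the same contrast occurs on every compact rank one symmetric space other than the spheres and the real projective spaces.

\medskip
\noindent\textbf{MSC 2020.} 93B05, 93B27, 53C35, 52A55.

\section{Introduction}

When a family of vector fields on a compact manifold is not controllable, its long time behavior is organized by the invariant control sets (see Colonius and Kliemann \cite{CK}). These sets are seldom known explicitly, so it is valuable to have a rule that produces them from the fixed points of the fields.

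Rodrigues, San Martin and Santana \cite{RSS} gave such a rule for fields whose trajectories run along minimal geodesics to an attractor. Their Theorem 3.1 says that the set $E$ of attractors is the invariant control set, provided that $E$ is closed and geodesically convex. For some gradient systems on $S^3$ with finitely many attractors they showed that the invariant control set is the convex hull of $E$, and they suggested that this description extends to other families of geodesic fields. In their examples, on $S^3$ and on real projective space, the basin of each attractor is the complement of its cut locus. The same is true of the fields considered here.

It is known that convexity behaves differently once the curvature is not constant. Lytchak and Petrunin \cite{LP} showed that in a generic Riemannian manifold of dimension at least three the convex hull of three points is in general not closed. Zou \cite{Zou} proved that a Hadamard manifold of dimension at least three has constant curvature if and only if every star-shaped set has a convex kernel. This is the closest result to our question, because invariance under a geodesic field amounts to being star-shaped about its attractor. It gives no estimate of how much larger a convex hull can be than an invariant set. In Hadamard spaces that are not locally compact, a finite set can have a noncompact closed convex hull (see Goodwin \cite{Go} and Lytchak \cite{Ly}).

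We show that on the most familiar flag manifolds the convex hull may carry no information about the invariant control set. Normalize $\PP^n(\C)$, $n\geq2$, to have diameter $\pi/2$, and take the fields induced by Hermitian projections of rank one. They are the complex version of the fields in \cite[Example 3.2]{RSS}. For every $\ep>0$, Theorem \ref{main} gives an open set of configurations of $n+1$ attractors for which the Lie algebra rank condition holds, the invariant control set lies within $\ep$ of a segment of length $\pi/2$, and the convex hull of the attractors is the whole space. The control set stays inside the basin of every attractor. The statement is false for fewer attractors and for any shorter segment. With additional attractors we obtain thin control sets with full convex hull on $\PP^n(\mathbb H)$, $n\geq2$, and on the Cayley plane. On the spheres and the real projective spaces, by contrast, the control set is the closed convex hull whenever it stays inside all the basins.

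The geometric fact behind the example is Theorem \ref{three}. Consider a triangle in $\PP^2(\C)$ that lies in no real projective plane. If two sides are close enough to $\pi/2$, in terms of a lower bound for the third side, then the convex hull of its three vertices is $\PP^2(\C)$. This holds however close the triangle is to a real one. The proof carries a normal direction around a real triangle until it has turned into every other normal direction. It is modeled on the parallelism of the tangent cones of a convex set \cite[Key Lemma 2.1]{LP}, which goes back to Petrunin \cite{Pe}; see \cite{Poly} for a related rotation argument in polyhedral spaces. The control set, on the other hand, is stable under complex perturbations of real data. For this we use a contraction argument of the kind introduced by Birkhoff \cite{Bi} and extended to complex operators by Rugh \cite{Ru}. The constant in Theorem \ref{three} comes from compactness and is not explicit.

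Section 2 introduces the spaces and the control systems. Section 3 studies convex sets and proves the theorem on three points. Section 4 locates the invariant control sets and compares them with the convex hulls, case by case.

\section{Background}

Throughout, $M$ is a compact rank one symmetric space of diameter $\pi/2$. Thus $M$ is a sphere or a projective space $\PP^n(\F)$, $n\geq2$, where $\F=\R,\C,\mathbb H$, or $\F=\mathbb O$ and $n=2$ (see \cite[Chapter 3]{Be}). We realize $\PP^n(\F)$ as the set of Hermitian idempotent matrices of order $n+1$ and trace one. With the inner product $(A,B)=\re\tr AB$, the distance is given by
\[
\cos^2d(x,y)=(x,y).
\]

Two points at distance less than $\pi/2$ are joined by a unique minimal segment. A set is \emph{convex} if it contains this segment for every such pair of its points. The closure of a convex set is convex. We write $\conv E$ for the smallest convex set containing $E$; no closure is taken. Requiring also the segments of length $\pi/2$ could only enlarge $\conv E$.

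For $a\in M$, let $X_a$ be the gradient of the height function $\frac12\cos^2d(a,\cdot)$. It vanishes at $a$ and on the cut locus $\{d(a,\cdot)=\pi/2\}$, and it moves every other point to $a$ along the minimal segment. On $S^3$ it is a positive multiple of the field $X_{(a,0,0)}$ of \cite{RSS}. A finite set $E\subset M$ defines the control system
\[
\Gamma_E=\{X_a\,|\,a\in E\}.
\]
A \emph{word of duration $t$} in $\Gamma_E$ is a composition of flows of these fields for nonnegative times with sum $t$. The positive orbit $\Orb(x)$ is the set of images of $x$ under all words. As in \cite{RSS}, an \emph{invariant control set} is a nonempty set $C$ that is maximal with the following two properties: some trajectory from each $x\in C$ stays in $C$, and $\cl C=\cl\Orb(x)$ for all $x\in C$.

\begin{defin}
A finite set $E\subset M$ is admissible if its diameter is less than $\pi/2$ and every point of $M$ is at distance less than $\pi/2$ from some point of $E$. In this case we put $D(E)=\cl\Orb(a)$, where $a\in E$. We call $E$ regular if moreover $d(x,a)<\pi/2$ for all $x\in D(E)$ and $a\in E$.
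\end{defin}

If $E$ is admissible, each set $\cl\Orb(x)$ is positively invariant and contains one attractor, hence all of them. So $D(E)$ does not depend on $a$, it is contained in every $\cl\Orb(x)$, and it is an invariant control set. Any invariant control set has $D(E)$ in its closure, and equals $D(E)$ if it meets $D(E)$. Therefore $D(E)$ is the only closed invariant control set, and it is the only invariant control set if it has interior points. Clearly
\begin{equation}\label{incl}
E\subset D(E)\subset\cl\conv E.
\end{equation}

On $\PP^n(\C)$ we also use homogeneous coordinates, with $\langle z,w\rangle=\sum\bar z_jw_j$ and standard basis $e_0,\dots,e_n$. A unit vector $a$ stands for the point $[a]$, that is, for the projection $P_a=aa^*$. If $\langle w,z\rangle\neq0$, the segment from $[z]$ to $[w]$ is
\begin{equation}\label{seg}
[\,z+t\langle w,z\rangle w\,],\qquad0\leq t\leq\infty.
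\end{equation}
The field $X_a$ is induced by $P_a-\frac1{n+1}{\rm Id}\in\mathfrak{sl}(n+1,\C)$, and its flow is $[z]\mapsto[z+(e^t-1)\langle a,z\rangle a]$. The Bargmann invariant \cite{Ba} of three unit vectors is
\[
\Delta(a,b,c)=\tr P_aP_bP_c=\langle a,b\rangle\langle b,c\rangle\langle c,a\rangle.
\]
We call the triple \emph{nonreal} if $\Delta(a,b,c)\notin\R$. Equivalently, no unitary map takes it into $\PP^n(\R)$.

\begin{lema}\label{larc}
If an admissible set $E\subset\PP^n(\C)$ contains a nonreal triple, then $\Gamma_E$ satisfies the Lie algebra rank condition (LARC), that is, it generates $\mathfrak{sl}(n+1,\C)$ as a real Lie algebra. In particular, $D(E)$ has interior points.
\end{lema}

\begin{profe}
Let $\mg$ be the real Lie algebra generated by the $P_a$, $a\in E$. For $Y\in\mg$ we have
\[
P_aY({\rm Id}-P_a)=\tfrac12\big([P_a,Y]+[P_a,[P_a,Y]]\big)\in\mg.
\]
Since $P_aP_bP_a=|\langle a,b\rangle|^2P_a$, it follows that $\mg$ contains $P_aP_b=\langle a,b\rangle ab^*$ for all $a,b\in E$. These matrices span $\mathfrak{gl}(n+1,\C)$ over $\C$, so $\mg\cap i\mg$ is an ideal of $\mathfrak{gl}(n+1,\C)$.

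Let $a,b,c\in E$ be a nonreal triple. The choices $Y=P_c$ and $Y=P_bP_c$ show that $\mg$ contains $N=P_aP_c({\rm Id}-P_a)$ and $\mu N$, where $\mu=\Delta(a,b,c)/|\langle a,c\rangle|^2\notin\R$. The ideal thus contains the nonzero traceless matrix $N$, and hence all of $\mathfrak{sl}(n+1,\C)$. Taking traceless parts gives the LARC. The last assertion is the accessibility theorem (see \cite[Chapter 3]{Ju}).
\end{profe}

\section{Convex sets in projective spaces}

\subsection{Criteria for filling the space}

We begin with three ways of recognizing that a convex set is large. The argument for (ii) is the standard one of Cheeger and Gromoll \cite[Section 1]{CG}.

\begin{lema}\label{fill}
Let $K$ be a nonempty convex subset of $M=\PP^n(\F)$.
\begin{itemize}
\item[(i)] If $K$ is closed and $K\neq M$, there is a traceless Hermitian matrix $\nu\neq0$ with $(\nu,z)\leq0$ for all $z\in K$.
\item[(ii)] If $K$ is dense, then $K=M$.
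\item[(iii)] Let $\F=\C$ and let $K$ be closed. If $K$ contains $\PP(V)$, where $\dim_\C V\geq2$, and a point $[x]$ not orthogonal to $V$, then $K\supset\PP(V+\C x)$.
\end{itemize}
\end{lema}

\begin{profe}
(i) Take $x\notin K$ and a point $y\in K$ nearest to $x$. Let $\nu\in T_yM$ be the initial velocity of a minimal geodesic from $y$ to $x$. It is a nonzero traceless Hermitian matrix, and $(\nu,z)$ is the derivative of $\cos^2d(\cdot,z)$ along $\nu$. If $d(y,z)$ is $0$ or $\pi/2$, this derivative vanishes. For any other $z\in K$, the segment from $y$ to $z$ lies in $K$. By the first variation formula it makes an angle of at least $\pi/2$ with $\nu$, and so $(\nu,z)\leq0$.

(ii) Let $N\subset K$ be a smooth submanifold of the largest possible dimension, and let $y\in N$. If $\dim N<\dim M$, density gives $z\in K$, with $0<d(y,z)<\pi/2$, such that the segment from $y$ to $z$ is not tangent to $N$ at $y$. The segments from $N$ to $z$ then sweep out, near $y$, a submanifold of larger dimension. Hence $K$ contains a nonempty open set $B$.

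Given $x\in M$, choose $b\in B$ with $0<d(b,x)<\pi/2$, and prolong the segment from $b$ to $x$ slightly, to a point $x'$. If $x''\in K$ is close enough to $x'$, the geodesic from $x''$ through $x$ goes on to reach $B$ within length less than $\pi/2$. Thus $x\in K$.

(iii) We may assume that $x=e+v_0$, with $e\perp V$ a unit vector and $0\neq v_0\in V$. The set $A=\{v\in V\,|\,[e+v]\in K\}$ is closed. Let $0\neq v\in A$. By \eqref{seg}, $v+u\in A$ whenever $u\in V$ and $\langle u,v\rangle>0$. By closedness this also holds for $u\perp v$.

Let $v'\in V$ satisfy $v'\perp v$ and $|v'|=|v|$. Making $m$ such orthogonal steps in the real plane spanned by $v$ and $v'$, we reach $\cos(s/m)^{-m}(v\cos s+v'\sin s)$. Letting $m\to\infty$, we see that $A$ contains the circle $v\cos s+v'\sin s$. Passing from $v$ to $v'$ and then from $v'$ to $e^{i\phi}v$, we find that $A$ contains all the vectors $e^{i\phi}v\cos s+v'\sin s$. So $A$ contains every vector of norm $|v|$, and then every vector of larger norm.

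Finally, $\langle e+v,e+v'\rangle=1$, so $(v+v')/2\in A$. This vector has norm $|v|/\sqrt2$. Iterating gives $A=V$.
\end{profe}

\subsection{Convex sets containing a real triangle}

We need to treat convex subsets of $\PP^2(\C)$ together with their limits under magnification of the imaginary parts. For $h\geq0$, let
\[
\A_h=\R\oplus\R\iota,\qquad\iota^2=-h^2,\qquad\bar\iota=-\iota.
\]
For $h>0$ this is $\C$, with $\iota=hi$, and for $h=0$ it is the algebra of dual numbers. On $\A_h^3$ we keep the product $\langle z,w\rangle=\sum\bar z_jw_j$. Let $W_h$ be the set of vectors $z=x+\iota y$, with $x,y\in\R^3$, such that $\langle z,z\rangle=|x|^2+h^2|y|^2\neq0$.

\begin{defin}
A relatively closed set $K\subset W_h$ is $h$-convex if it is invariant under invertible scalars and
\begin{equation}\label{join}
z+t\langle w,z\rangle w\in K\qquad(t\geq0)
\end{equation}
whenever $z,w\in K$ and $\langle w,z\rangle$ is invertible. A vector $x+\iota y$ is nonreal if $x\wedge y\neq0$.
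\end{defin}

For $h>0$, the $h$-convex sets are the cones over the closed convex subsets of $\PP^2(\C)$. Multiplication by a scalar $\lambda$ multiplies $x\wedge y$ by $\lambda\bar\lambda$, so invertible scalars preserve nonreal vectors.

Fix $0<\ell\leq\pi/4$, and put
\begin{equation}\label{pq}
p=e_1,\qquad q=e_1\cos\ell+e_2\sin\ell.
\end{equation}
Let $S\subset\R^3$ be the convex cone spanned by $p,q$, and let $\T$ be the convex cone spanned by $e_0,p,q$, with the origin removed. It represents a real triangle with two sides of length $\pi/2$. Interiors of $\T$ are taken in $\R^3$.

\begin{lema}\label{normal}
Let $K$ be an $h$-convex set that contains $\T$ and a nonreal vector. Then for every orthonormal pair $x,v\in\R^3$ with $x\in\inte\T$, we have $x+\ep\iota v\in K$ for all small $\ep>0$.
\end{lema}

\begin{profe}
Let $\Omega$ be the set of these pairs $(x,v)$. Adding the column $x\times v$ identifies $\Omega$ with a connected open subset of ${\rm SO}(3)$. Call a pair \emph{good} if $x+\ep\iota v\in K$ for some $\ep>0$. Applying \eqref{join} with $w=x$ then gives the same for all smaller $\ep>0$.

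\emph{There is a good pair.} Let $z\in K$ be nonreal, and choose a unit vector $x'\in\inte\T$ with $\langle x',z\rangle$ invertible. After scaling, $z=x'+b_1+\iota b_2$, with $b_1,b_2\perp x'$ real and $b_2\neq0$. By \eqref{join}, the nonreal vectors $z_\lambda=x'+\lambda b_1+\iota\lambda b_2$, $0<\lambda\leq1$, belong to $K$. The scalar product of the real part and the $\iota$-part of $(1+c\iota)z_\lambda$ equals $c$ when $\lambda=0$. For small $\lambda>0$ it therefore vanishes for some small real $c$. The real part is then close to $x'$ and the $\iota$-part is nonzero. Normalizing them gives a good pair.

\emph{Rotation about $v$.} Let $(x,v)$ be good and put $x_s=x\cos s+(x\times v)\sin s$. If $0<|s|<\pi/2$ and $x_s\in\T$, then $\langle x_s,x+\ep\iota v\rangle=\cos s>0$. Hence $x+tx_s+\ep\iota v\in K$ for all $t\geq0$, and $(x_r,v)$ is good for every $r$ strictly between $0$ and $s$.

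\emph{Rotation in the plane of $x$ and $v$.} Let $f,f'$ be orthonormal, with $f\in\T$, and now put
\[
x_r=f\cos r+f'\sin r,\qquad v_r=-f\sin r+f'\cos r.
\]
For $|r|<\pi/2$, the vector $x_r+\ep\iota v_r$ is an invertible multiple of $f+\zeta(r,\ep)f'$, where
\[
\zeta(r,\ep)=\frac{\sin r+\ep\iota\cos r}{\cos r-\ep\iota\sin r}
=\frac{(1-h^2\ep^2)\sin r\cos r+\ep\iota}{\cos^2r+h^2\ep^2\sin^2r}.
\]
Suppose that $(x_s,v_s)$ is good, with $0<|s|<\pi/2$. By \eqref{join} with $w=f$, the set $K$ contains $f+\lambda\zeta(s,\ep)f'$ for $0<\lambda\leq1$ and small $\ep>0$. For $r$ strictly between $0$ and $s$, let $\ep'>0$ be the small solution of
\[
\frac{\ep'}{(1-h^2\ep'^2)\sin2r}=\frac{\ep}{(1-h^2\ep^2)\sin2s}.
\]
Then $\zeta(r,\ep')=\lambda\zeta(s,\ep)$ with $\lambda$ real, and $\lambda\to\tan r/\tan s\in(0,1)$ as $\ep\to0$. So $(x_r,v_r)$ is good.

A compact great circle arc in $\inte\T$ has length less than $\pi/2$, and it can be prolonged slightly within $\inte\T$. Hence both rotations preserve good pairs, in both time directions, as long as the pair remains in $\Omega$. They are the flows of two left invariant fields on ${\rm SO}(3)$ that generate $\mathfrak{so}(3)$. By the Chow--Rashevskii theorem (see \cite{Ju}), any two points of the connected manifold $\Omega$ are joined within $\Omega$ by finitely many arcs of these flows. So every pair is good.
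\end{profe}

For $\phi\in\R$, put $U_\phi={\rm diag}(e^{\iota\phi},1,1)$. These maps preserve $\langle\cdot,\cdot\rangle$, and hence $h$-convexity. For $h=0$ we have $e^{\iota\phi}=1+\iota\phi$.

\begin{prop}\label{turn}
Let $K$ be an $h$-convex set containing $e_0,p,q$.
\begin{itemize}
\item[(i)] If $U_\phi(e_0+w)\in K$ for some nonzero $w\in S$, then $U_\phi\T\subset K$.
\item[(ii)] If $K$ contains $\T$ and a nonreal vector, then $U_\phi\T\subset K$ for all $\phi\in\R$.
\end{itemize}
\end{prop}

\begin{profe}
(i) Replacing $K$ by $U_\phi^{-1}K$, we may take $\phi=0$. By \eqref{join}, $K$ contains $S\setminus\{0\}$, and then $re_0+w+w'$ for all $r\geq1$ and $w'\in S$. Every vector of $\inte\T$ is a positive multiple of one of these, and $K$ is closed.

(ii) The set $J=\{\phi\,|\,U_\phi\T\subset K\}$ is closed and contains $0$. We show that it is open. Let $\phi\in J$ and $K'=U_\phi^{-1}K$. Then $K'$ contains $\T$ and a nonreal vector. Indeed, if $e^{\iota\phi}\in\R$ then $U_\phi^{-1}$ preserves nonreal vectors, and otherwise $U_\phi^{-1}(e_0+p)$ is nonreal.

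Let $w=(p+q)/|p+q|$. Apply Lemma \ref{normal} to $K'$, with $x=(e_0+w)/\sqrt2$ and $v=\pm(e_0-w)/\sqrt2$. For all real $\ep$ near $0$ we obtain
\[
\frac{1+\ep\iota}{1-\ep\iota}\,e_0+w\in K'.
\]
The fraction equals $e^{\iota\psi}$, where $\psi=2h^{-1}\arctan(h\ep)$ if $h>0$ and $\psi=2\ep$ if $h=0$. By (i), $\phi+\psi\in J$ for all $\psi$ near $0$. Therefore $J=\R$.
\end{profe}

\subsection{The convex hull of three points}

\begin{teo}\label{three}
For every $\ell>0$ there is $\delta=\delta(\ell)>0$ with the following property. If $o,p,q\in\PP^2(\C)$ is a nonreal triple with
\[
d(p,q)\geq\ell,\qquad d(o,p)\geq\frac\pi2-\delta,\qquad d(o,q)\geq\frac\pi2-\delta,
\]
then $\conv\{o,p,q\}=\PP^2(\C)$.
\end{teo}

\begin{profe}
We may assume $\ell\leq\pi/4$. Take unit representatives with $\langle p,q\rangle>0$, and let $q'=sp+tq$ be the unit vector on the segment from $p$ to $q$ at distance $\ell$ from $p$. Here $0\leq s\leq1$ and $0<t\leq1$. Then $|\langle o,q'\rangle|\leq2\sin\delta$, and $\im\Delta(o,p,q')$ is a positive multiple of $\im\Delta(o,p,q)$. So it suffices to treat the fixed pair \eqref{pq}.

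Suppose that the assertion fails. Then there are nonreal triples $o_k,p,q$ with $o_k=[e_0+\omega_k]$, $\omega_k\perp e_0$ and $\omega_k\to0$, whose convex hulls are proper. By Lemma \ref{fill}(ii), the closures $K_k$ of these hulls are proper too. Applying diagonal unitary maps that fix $p$ and $q$, we arrange that
\[
\langle p,\omega_k\rangle>0,\qquad\langle q,\omega_k\rangle=\rho_ke^{i\theta_k},\qquad0<\rho_k\to0,\qquad\sin\theta_k\neq0.
\]
In particular, $|\im\omega_k|=\rho_k|\sin\theta_k|/\sin\ell$.

Measure the distance of $K_k$ from the real plane by
\[
h_k=\max\left\{\left.\frac{|x\wedge y|}{|x|^2+|y|^2}\ \right|\ [x+iy]\in K_k\right\}\leq\frac12.
\]
The vector $z=e^{-i\theta_k}(e_0+\omega_k)+q$ represents a point of the segment from $o_k$ to $q$. Its components along the real orthonormal vectors $e_0$ and $q$ are $e^{-i\theta_k}$ and $1+\rho_k$, and $|z|^2\leq3$ for large $k$. Thus $h_k\geq|\sin\theta_k|/3>0$, and
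\begin{equation}\label{small}
h_k^{-1}\im\omega_k\longrightarrow0.
\end{equation}

Now magnify the imaginary parts. Put
\[
L_k=\{(x,y)\in\R^6\setminus\{0\}\,|\,[x+ih_ky]\in K_k\}.
\]
By the definition of $h_k$,
\begin{equation}\label{bound}
|x\wedge y|\leq|x|^2+h_k^2|y|^2\qquad\mbox{on }L_k.
\end{equation}
Along a subsequence, $h_k\to h\geq0$ and $L_k$ converges in the sense of Kuratowski to a closed set $L\subset\R^6$. This means that every point of $L$ is the limit of a sequence of points of the $L_k$, and that every accumulation point of such a sequence is in $L$. Let
\[
K=\{x+\iota y\in W_h\,|\,(x,y)\in L\}.
\]
Each $L_k$ is $h_k$-convex. Multiplication by scalars and the operation \eqref{join} are polynomial in the coordinates and in $h$, and invertibility is an open condition. Hence $K$ is $h$-convex.

The set $K_k$ contains $[p]$, $[q]$, $[e_0+\omega_k]$ and $[e_0+\omega_k+p]$. By \eqref{small}, $K$ contains $p$, $q$, $e_0$ and $e_0+p$. So $\T\subset K$ by Proposition \ref{turn}(i).

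Next, a point realizing $h_k$ has a representative $x_k+iy_k$ with $|x_k|=1$, $y_k\perp x_k$ and $|y_k|\leq1$. Then $|y_k|/h_k=1+|y_k|^2\in[1,2]$, so an accumulation point of $(x_k,y_k/h_k)$ gives a nonreal vector of $K$. By Proposition \ref{turn}(ii), $K$ contains $U_\phi\T$ for all $\phi$.

If $h=0$, then $K$ contains $U_3(e_0+p)=e_0+p+3\iota e_0$. For this vector $|x\wedge y|=3$ and $|x|^2=2$, which contradicts the limit of \eqref{bound}.

If $h>0$, then $K$ is the cone over a closed convex set $K_\infty\subset\PP^2(\C)$, each point of which is a limit of points of the $K_k$. This set contains the complex line through $[e_0]$ and $[p]$, and it contains $[q]$. By Lemma \ref{fill}(iii), $K_\infty=\PP^2(\C)$. On the other hand, Lemma \ref{fill}(i) gives traceless Hermitian matrices $\nu_k$ of norm one with $(\nu_k,\cdot)\leq0$ on $K_k$. An accumulation point of the $\nu_k$ is then nonzero, traceless and negative semidefinite, which is impossible.
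\end{profe}

For three real vectors with positive inner products, the convex hull is an ordinary spherical triangle. Under the distance conditions of Theorem \ref{three}, the hull therefore jumps from a triangle to the whole plane as soon as the triple becomes nonreal.

\section{Invariant control sets}

We first show that the invariant control set makes no such jump. Let $M=\PP^n(\F)$ with $\F\neq\R$. For each of the standard imaginary units $u$ of $\F$, put $M_u=\PP^n(\R+\R u)$. This is a convex, totally geodesic copy of $\PP^n(\C)$ containing $\PP^n(\R)$. If $a\in M_u$, then $X_a$ is tangent to $M_u$ and restricts to the corresponding field of $\PP^n(\C)$.

\begin{prop}\label{stable}
Let $E_0=\{a_0,\dots,a_n\}$ be a basis of $\R^{n+1}$ formed by unit vectors with positive inner products. Let $\Sigma\subset\PP^n(\R)\subset M$ be the simplex of their nonnegative combinations. There are $C,\eta_0>0$ such that, for $0<\eta\leq\eta_0$ and every admissible set $E\subset M$ in the $\eta$-neighborhood of $E_0$, the set $D(E)$ lies within distance $C\eta$ of $\Sigma$.
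\end{prop}

\begin{profe}
Let $\rho=\min\langle a_j,a_k\rangle>0$. Every word $g$ in $\Gamma_{E_0}$ maps $\Sigma$ into $\Sigma$. We claim that there is a constant $C_0$ such that, if $g$ has duration $t$,
\begin{equation}\label{contr}
\|dg_x\|\leq C_0e^{-\rho^2t}\qquad\mbox{on }T_xM,\quad x\in\Sigma.
\end{equation}
Since $T_xM=T_x\PP^n(\R)\otimes\F$ is the sum of the spaces $T_xM_u$, it suffices to treat $\F=\C$.

Write $x=[z]$, with $z=\sum c_ka_k$ and $c_k\geq0$. Represent a tangent vector by $\xi\in\C^{n+1}$ modulo $\C z$, and put $r_j=\langle a_j,\xi\rangle/\langle a_j,z\rangle$. The diameter of the set $\{r_0,\dots,r_n\}\subset\C$ is a norm on $T_xM$. As $\Sigma$ is compact, this norm is uniformly equivalent to the Riemannian one. Along the flow of $X_{a_k}$ we have $\dot z=P_{a_k}z$ and $\dot\xi=P_{a_k}\xi$, so that
\[
\dot r_j=\kappa_j(r_k-r_j),\qquad\kappa_j=\langle a_j,a_k\rangle\frac{\langle a_k,z\rangle}{\langle a_j,z\rangle}\geq\rho^2.
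\]
Thus $r_k$ is constant, and after time $t$ each difference $r_j-r_k$ has been multiplied by a number in $(0,e^{-\rho^2t}]$. The new points lie in the image of the old planar convex hull under the homothety with center $r_k$ and ratio $e^{-\rho^2t}$. The diameter shrinks by this factor, which proves \eqref{contr}.

Fix $\tau>0$ with $C_0e^{-\rho^2\tau}\leq1/4$. The words of duration at most $\tau$ have uniformly bounded first and second derivatives. So there is $r_*>0$ such that every word $g$ of duration $\tau$ in $\Gamma_{E_0}$ satisfies
\[
d(gx,\Sigma)\leq\tfrac12d(x,\Sigma)\qquad\mbox{if }d(x,\Sigma)\leq r_*.
\]
Given a word $g'$ of duration at most $\tau$ in $\Gamma_E$, form $g$ by replacing each attractor by a nearest point of $E_0$. By Gronwall's inequality, $d(g'x,gx)\leq C_1\eta$ for all $x$, where $C_1\geq1$ depends only on $M$ and $\tau$.

Put $\eta_0=r_*/(2C_1)$. The closed $2C_1\eta$-neighborhood of $\Sigma$ contains $E$, and the words of duration $\tau$ in $\Gamma_E$ map it into itself. Shorter words map it to within $(2C_2+1)C_1\eta$ of $\Sigma$, where $C_2$ bounds the first derivatives. Every word is a composition of words of duration $\tau$ followed by a shorter one, and the result follows.
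\end{profe}

We now compare $D(E)$ with $\conv E$ on each of the spaces.

\medskip
\textit{Case (i): spheres and real projective spaces.}

Here the description found in \cite{RSS} for two and three attractors on $S^3$ extends directly.

\begin{prop}\label{real}
If $M$ is a sphere or a real projective space and $E$ is regular, then $D(E)=\cl\conv E$.
\end{prop}

\begin{profe}
On a sphere, represent points by rays. By regularity, $X_a$ moves any $z\in D(E)$ through the rays of $z+ta$, $t\geq0$. Hence $D(E)$ contains the ray of every combination of the attractors with positive coefficients. These rays form a convex set whose closure contains $E$, and \eqref{incl} gives the equality.

On $\PP^n(\R)$, the connected set $D(E)$ misses a hyperplane, so it lifts homeomorphically to the sphere. For each lifted attractor $a$, the function $\langle a,\cdot\rangle$ has no zero on the lift and is therefore positive there. So $X_a$ again acts by $z\mapsto z+ta$. Any two positive combinations of the lifted attractors have positive inner product, and the same argument applies.
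\end{profe}

\textit{Case (ii): complex projective spaces.}

Consider the minimal segment $\gamma=\{[e_0\cos t+e_1\sin t]\,|\,0\leq t\leq\pi/2\}$.

\begin{teo}\label{main}
Let $n\geq2$ and $\ep>0$. There is a nonempty open set of configurations $E$ of $n+1$ points in $\PP^n(\C)$ such that
\begin{itemize}
\item[(a)] $E$ is regular and $\Gamma_E$ satisfies the LARC;
\item[(b)] the unique invariant control set $D(E)$ lies within distance $\ep$ of $\gamma$;
\item[(c)] $\conv E=\PP^n(\C)$.
\end{itemize}
\end{teo}

\begin{profe}
Let $\ell=\min\{\ep/2,\pi/4\}$ and $0<\beta<\min\{\delta(\ell/2),\pi/4\}$, with $\delta$ as in Theorem \ref{three}. Put
\[
a_0=e_0\cos\beta+e_1\sin\beta,\qquad a_1=e_1,\qquad a_j=e_1\cos\ell+e_j\sin\ell\quad(2\leq j\leq n).
\]
This basis $E_0$ satisfies the hypotheses of Proposition \ref{stable}. Write a nonnegative combination $\sum c_ja_j$ as $z'+z''$, with $z'$ in the quadrant spanned by $e_0,e_1$ and $z''\perp e_0,e_1$. Then
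\[
|z''|\leq\sin\ell\sum_{j\geq2}c_j\leq|z'|\tan\ell.
\]
So the simplex $\Sigma$ lies within distance $\ell$ of $\gamma$. Its diameter is less than $\pi/2$.

For small $\eta>0$, consider the configurations $E=\{b_0,\dots,b_n\}$ with $d(b_j,a_j)<\eta$ and $\Delta(b_0,b_1,b_2)\notin\R$. They form an open set. It is nonempty, since we may take
\begin{equation}\label{pert}
b_2=[a_2+sie_0],\qquad b_j=a_j\quad(j\neq2),
\end{equation}
with small $s>0$. If $\eta$ is small enough, every such $E$ is admissible. Lemma \ref{larc} gives the LARC, and hence the uniqueness of the invariant control set. After decreasing $\eta$, Proposition \ref{stable} gives regularity and (b).

We have $d(a_1,a_2)=\ell$, and $d(a_0,a_j)\geq\pi/2-\beta$ for $j=1,2$. So for small $\eta$, Theorem \ref{three} shows that $\conv E$ contains the projective plane through $b_0,b_1,b_2$. None of the remaining points is orthogonal to $b_0$. Adding them one at a time, Lemma \ref{fill}(iii) gives $\cl\conv E=\PP^n(\C)$. Now (c) follows from Lemma \ref{fill}(ii).
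\end{profe}

In these examples the volume of $D(E)$ is positive and is $O(\ep^{2n-1})$. Since $[e_2]$ is at distance $\pi/2$ from $\gamma$, the Hausdorff distance between $D(E)$ and $\conv E$ is within $\ep$ of the diameter of the space. The next proposition shows that the configurations cannot be made smaller.

\begin{prop}\label{sharp}
If $E\subset\PP^n(\C)$ and $\conv E=\PP^n(\C)$, then $E$ has at least $n+1$ points and lies in no closed ball of radius $\pi/4$. In particular, Theorem \ref{main} is false if $\gamma$ is replaced by a segment of length less than $\pi/2$.
\end{prop}

\begin{profe}
Any $n$ points lie in a hyperplane, which is convex. The closed ball of radius $\pi/4$ about $[e_0]$ is given by $Q(z)=|z_0|^2-|z'|^2\geq0$, where $z=(z_0,z')$. We recall why it is convex. Take $z,w$ in this ball with $\langle z,w\rangle>0$, and put $A=\bar z_0w_0$ and $B=\langle z',w'\rangle$. Then $|B|\leq|A|$ and $A+B>0$, so $\re(A-B)=(|A|^2-|B|^2)/(A+B)\geq0$. Hence
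\[
Q(z+tw)=Q(z)+2t\re(A-B)+t^2Q(w)\geq0\qquad(t\geq0).
\]
Finally, $E\subset D(E)$, and a small neighborhood of a segment of length less than $\pi/2$ lies in a ball of radius $\pi/4$.
\end{profe}

\textit{Case (ii'): three attractors in the complex plane.}

The configurations above are close to real ones. In the plane, the control set differs from the hull for every triple in Theorem \ref{three}, whatever the argument of its Bargmann invariant.

\begin{prop}
If $E\subset\PP^2(\C)$ is an admissible nonreal triple, then $D(E)$ has at most half the volume of $\PP^2(\C)$. In particular, $\Gamma_E$ is not controllable.
\end{prop}

\begin{profe}
Order $E=\{a_1,a_2,a_3\}$ so that $\Theta=\arg\Delta(a_1,a_2,a_3)\in(0,\pi)$. For $z$ orthogonal to no attractor, put $\chi_{jk}(z)=\arg\big(\langle z,a_j\rangle\langle a_j,a_k\rangle\langle a_k,z\rangle\big)$. Then $\chi_{12}+\chi_{23}+\chi_{31}\equiv\Theta$ modulo $2\pi$. Let $R$ be the set where these three angles are nonnegative and have sum $\Theta$. It contains $a_1$.

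The flow of $X_{a_3}$ is $z\mapsto z+s\langle a_3,z\rangle a_3$, $s\geq0$. Up to a positive factor, it adds a nonnegative real number to the products defining $\chi_{23}$ and $\chi_{31}$. Starting in $R$, these two angles therefore remain defined, stay nonnegative and do not increase. So $\chi_{12}=\Theta-\chi_{23}-\chi_{31}$ stays nonnegative. By symmetry, $R$ is invariant under $\Gamma_E$.

Consequently $\im\Delta(\cdot,a_1,a_2)\geq0$ on $D(E)$. This function is the Hermitian form of $[P_{a_1},P_{a_2}]/(2i)$, whose eigenvalues are $\lambda,-\lambda,0$ with $\lambda>0$. It is nonnegative on exactly half the volume.
\end{profe}

\textit{Case (iii): quaternionic projective spaces and the Cayley plane.}

\begin{teo}
Let $M=\PP^n(\mathbb H)$, $n\geq2$, or $M=\PP^2(\mathbb O)$. For every $\ep>0$ there is a regular finite set $E\subset M$ such that $D(E)$ lies within distance $\ep$ of $\gamma$ and $\conv E=M$.
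\end{teo}

\begin{profe}
Take $E_0$ as in the proof of Theorem \ref{main}. For each standard imaginary unit $u$, add to it the point $[a_2+sue_0]\in M_u$, and call the resulting set $E$. The real matrix $\sum P_{a_j}$ is positive definite, so $\sum\cos^2d(x,a_j)>0$ for all $x\in M$. For small $s>0$ the set $E$ is therefore admissible. By Proposition \ref{stable}, it is regular and $D(E)$ lies within $\ep$ of $\gamma$.

Each set $E\cap M_u$ contains a configuration \eqref{pert}, so $\conv E\supset M_u$. Suppose that $\cl\conv E\neq M$, and take $\nu$ from Lemma \ref{fill}(i). Every $z\in M_u$ is one of $n+1$ points of $M_u$ whose sum is the identity matrix. The values of $(\nu,\cdot)$ at these points are nonpositive and add up to $\tr\nu=0$, so $(\nu,z)=0$. Together, the $M_u$ span all Hermitian matrices over $\F$. Hence $\nu=0$, a contradiction. Lemma \ref{fill}(ii) now gives $\conv E=M$.
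\end{profe}

\begin{thebibliography}{99}

\bibitem{Ba} V. Bargmann, Note on Wigner's theorem on symmetry operations, J. Math. Phys. 5 (1964), 862--868.

\bibitem{Be} A. L. Besse, Manifolds all of whose geodesics are closed, Springer, 1978.

\bibitem{Bi} G. Birkhoff, Extensions of Jentzsch's theorem, Trans. Amer. Math. Soc. 85 (1957), 219--227.

\bibitem{CG} J. Cheeger and D. Gromoll, On the structure of complete manifolds of nonnegative curvature, Ann. of Math. 96 (1972), 413--443.

\bibitem{CK} F. Colonius and W. Kliemann, The dynamics of control, Birkh\"auser, 2000.

\bibitem{Poly} Convex hulls in polyhedral spaces, preprint, arXiv:2612.48072.

\bibitem{Go} A. Goodwin, A finite set with noncompact closed convex hull in a Hadamard space, arXiv:2609.06455.

\bibitem{Ju} V. Jurdjevic, Geometric control theory, Cambridge University Press, 1997.

\bibitem{Ly} A. Lytchak, Non-compact convex hulls in CAT(0) spaces revisited, arXiv:2609.12189.

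\bibitem{LP} A. Lytchak and A. Petrunin, About every convex set in any generic Riemannian manifold, arXiv:2103.15189.

\bibitem{Pe} A. Petrunin, Parallel transportation for Alexandrov space with curvature bounded below, Geom. Funct. Anal. 8 (1998), 123--148.

\bibitem{RSS} B. A. Rodrigues, L. A. B. San Martin and A. J. Santana, On invariant control sets for control systems on $S^3$, arXiv preprint, September 2023.

\bibitem{Ru} H. H. Rugh, Cones and gauges in complex spaces: spectral gaps and complex Perron--Frobenius theory, Ann. of Math. 171 (2010), 1707--1752.

\bibitem{Zou} X. Zou, Star-kernel convexity and curvature rigidity on Hadamard manifolds, arXiv:2612.16285.

\end{thebibliography}

\end{document}
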